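# On the Gap to Capacity of Distributed Composite Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss that composite coding suffers when the messages are spread over several servers is studied. The side information graph is taken to be a disjoint union of cliques, for which composite coding is optimal with a single server. With $n\ge4$ messages, the largest multiplicative gap to capacity over all link capacities is shown to lie between $\sqrt n/4$ and $\sqrt n$. The lower bound holds for random binning with any fixed number of layers and any decoders. It comes from a family of problems for which both the sum-capacity and the best sum-rate of random binning are found exactly. The upper bound follows from a result for arbitrary side information: separate optimal centralized codes at the servers achieve the capacity region within a factor of $\sqrt n$.

## I. Introduction

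In index coding, due to Birk and Kol [1], one server broadcasts to receivers that each know some of the messages. Ong, Ho, and Lim [2] allowed the messages to be stored at several servers. Sadeghi, Arbabjolfaei, and Kim [3] adapted composite coding [4], a scheme with two layers of random binning, to this setting. Liu, Sadeghi, Arbabjolfaei, and Kim [5] strengthened it to the *all-server* and *fractional* schemes, and determined the sum-capacity of 213 of the 218 four-message problems with equal link capacities. Later work added cooperative compression [6] and receiver-dependent server groups [7], and all 218 sum-capacities are now known [7]. In the centralized case, a third layer of binning gives a strict gain [8].

This paper asks how far these inner bounds can be from capacity. Composite coding is already suboptimal with one server [8]. To isolate the loss caused by distributing the messages, we consider *clique problems*, whose side information graph is a disjoint union of cliques. With one server, they are solved by sending the parity of each clique. With many servers, we show the following.

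- For every clique problem, the all-server scheme of [5] is within a factor of $\sqrt n$ of the capacity region. The same holds for every perfect side information graph (Corollary 1).
- For every clique problem, layered random binning enlarges the all-server region by a factor of at most 2 (Theorem 3). This covers all the schemes of [3]–[8], and any further layers.
- For every $n\ge4$, some clique problem has a binary linear code whose sum-rate exceeds that of layered random binning by a factor of more than $\sqrt n/4$ (Theorem 5).

The last example has $\lfloor\sqrt n\rfloor^{\lfloor\sqrt n\rfloor}$ servers. We also obtain a gap of $s^{1-o(1)}$ with $s$ servers, and a gap of $n^{1/7}$ when every message is stored only twice, each for infinitely many sizes (Theorem 6).

The closest earlier separation that we know of is due to Haviv [9]. In embedded index coding, he shows that restricting each receiver to one sender can square the code length, which in his examples is a factor of order $\log n$. The schemes that we bound may decode from all servers jointly. The advantage of linear over unstructured codes for computing sums goes back to Körner and Marton [10]. Our main code adapts the blind interference alignment pattern of Jafar [11] and of Gou, Wang, and Jafar [12].

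We write $[n]=\{1,\dots,n\}$ and let $N$ be the family of nonempty subsets of $[n]$. For $K\subseteq[n]$, $\overline K$ is its complement, and $\mathbf R|_K$ is the tuple $\mathbf R$ with the coordinates outside $K$ set to zero. Logarithms are binary.

## II. System Model and Problem Setup

We use the model of [5]. The messages $X_1,\dots,X_n$ are independent and uniform, and $X_i$ has $t_i$ bits. Receiver $i$ wants $X_i$ and knows $X_{A_i}$, where $i\notin A_i$. Its interfering set is $B_i=[n]\setminus(A_i\cup\{i\})$. Each server $J\in N$ broadcasts an $r_J$-bit function $Y_J$ of $X_J$, and every receiver hears $Y=(Y_J,J\in N)$.

Given link capacities $C_J\ge0$, a tuple $\mathbf R\ge0$ is achievable if there are codes with arbitrarily small error probability for which $t_i\ge rR_i$ and $r_J\le rC_J$ for some block length $r$. The capacity region $\mathscr C$ is the closure of the set of achievable tuples. The *gap* of an inner bound $\mathscr R$ is the least $g$ with $\mathscr C\subseteq g\mathscr R$.

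Server $J$ is *active* if $C_J>0$. We assume that every message is on an active server, and put
$$\Gamma(K)=\sum_{J:J\cap K\ne\emptyset}C_J,\qquad C_\Sigma=\sum_{J\in N}C_J .$$

Let $\mathscr C_0$ be the centralized capacity region for the same side information, that is, the region when $C_{[n]}=1$ and no other server is active. Then
$$\mathbf R|_K\in\Gamma(K)\,\mathscr C_0\qquad\text{for all }\mathbf R\in\mathscr C,\ K\subseteq[n].\tag{1}$$
To see this, fix $X_{\overline K}$ at a value for which the conditional error probability is at most the average. The servers disjoint from $K$ then send constants, and one server can simulate the others.

**Definition 1.** A problem is a *clique problem* if $[n]$ has a partition $Q_1,\dots,Q_d$ with $A_i=Q_k\setminus\{i\}$ for all $i\in Q_k$. A clique problem is *transversal* if $|J\cap Q_k|\le1$ for every active server $J$ and every $k$.

**Example 1.** In the notation $(i|A_i)$, consider
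$$(1|2),\,(2|1),\,(3|4),\,(4|3),\,(5|6),\,(6|5)$$
with four active servers $\{1,3,5\}$, $\{2,3,5\}$, $\{1,4,5\}$, $\{1,3,6\}$ of unit capacity. This problem is transversal. Let each server send the parity of its messages. Adding the first parity to each of the others gives $x_1+x_2$, $x_3+x_4$, and $x_5+x_6$, so sum-rate 6 is achievable. Theorem 3 will limit layered random binning to $16/3$.

## III. Composite Coding and Separate Coding

### A. Existing All-server Scheme

A decoding choice is a tuple $\mathbf D=(D_1,\dots,D_n)$ with $i\in D_i\subseteq[n]\setminus A_i$. The all-server region $\mathscr R_{\rm AS}$ of [5, Section IV-A] consists of the sums $\mathbf R=\sum_{\mathbf D}\mathbf R(\mathbf D)$, with $\mathbf R(\mathbf D)\ge0$, for which some rates $S_{K,J}(\mathbf D)\ge0$, $\emptyset\ne K\subseteq J$, satisfy
$$\sum_{\mathbf D}\ \sum_{K\subseteq J:\,K\not\subseteq A_i}S_{K,J}(\mathbf D)\le C_J\tag{2}$$
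for all $i$ and $J$, and
$$\sum_{j\in L}R_j(\mathbf D)\le\sum_{K\subseteq D_i\cup A_i:\,K\cap L\ne\emptyset}\ \sum_{J\supseteq K}S_{K,J}(\mathbf D)\tag{3}$$
for all $\mathbf D$, $i$, and $L\subseteq D_i$. We use weak inequalities, which amounts to taking the closure. In the centralized case this is the enhanced composite coding region of [5], which we denote by $\mathscr R_0$.

### B. Layered Binning

The next definition describes only the encoders, so that a bound for it applies to every decoding rule.

**Definition 2.** A *layered binning scheme* is a finite directed acyclic graph on a node set $V$, with a rate $S_v\ge0$ for each node and the following structure.

- Each node without in-neighbors is a *part* of one message, and $R_i$ is the total rate of the parts of message $i$. We write $K_v$ for the set of messages that have a part with a path, possibly trivial, to $v$.
- Some nodes are *outputs*. Each output $v$ is sent by one active server $J\supseteq K_v$. The outputs sent by $J$ have total rate at most $C_J$.

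At block length $r$, node $v$ carries $\lfloor rS_v\rfloor$ bits. Each node other than a part is a uniformly random function of the values at its in-neighbors. These functions are independent, and together they form the codebook $\Phi$. The scheme *achieves* $\mathbf R$ if, for some decoders, the error probability averaged over $\Phi$ tends to zero as $r\to\infty$. The closed convex hull of all tuples achieved in this way is $\mathscr R_{\rm LB}$.

In the all-server scheme, the parts are the submessages $x_i(\mathbf D)$, the middle layer consists of the composite indices, and the outputs are the flat codewords. Hence $\mathscr R_{\rm AS}\subseteq\mathscr R_{\rm LB}$. The fractional scheme gives each server several outputs. Cooperative compression feeds one composite index to outputs at several servers, and [8] inserts another layer. The inner bounds of [3]–[8] are all proved by averaging over such codebooks, so they all lie in $\mathscr R_{\rm LB}$.

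### C. Separate Coding

Each server may also run its own centralized code on its own pieces of the messages. This achieves the Minkowski sum
$$\mathscr S=\sum_{J\in N}C_J\,\{\mathbf R|_J:\mathbf R\in\mathscr C_0\}.$$
For weights $\mathbf p\ge0$, let $\nu(K)=\max_{\mathbf R\in\mathscr C_0}\sum_{i\in K}p_iR_i$, which is nondecreasing in $K$. The set $\mathscr S$ is compact, convex, and closed under decreasing coordinates within the nonnegative orthant. So a tuple $\mathbf R\ge0$ lies in $g\mathscr S$ if and only if
$$\sum_ip_iR_i\le g\sum_JC_J\,\nu(J)\qquad\text{for all }\mathbf p\ge0.\tag{4}$$

**Theorem 1.** For arbitrary side information and link capacities, $\mathscr C\subseteq\sqrt n\,\mathscr S$. If there are $s$ active servers, then also $\mathscr C\subseteq s\,\mathscr S$.

*Proof:* Fix $\mathbf R\in\mathscr C$ and $\mathbf p\ge0$, and put
$$a_i=p_iR_i,\qquad b_i=a_i/\Gamma(\{i\}),\qquad M=\sum_JC_J\,\nu(J).$$
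By (1), $\sum_{i\in K}a_i\le\nu(K)\Gamma(K)$ for every $K$. In particular, $b_i\le\nu(J)$ whenever $i\in J$. For the level sets $L_t=\{i:b_i>t\}$, it also follows that $\sum_{i\in J\cap L_t}a_i\le\nu(J)\Gamma(L_t)$. Therefore
$$\begin{aligned}
\sum_ia_i^2&=\int_0^\infty\sum_{i\in L_t}a_i\,\Gamma(\{i\})\,dt
=\int_0^\infty\sum_JC_J\sum_{i\in J\cap L_t}a_i\,dt\\
&\le M\int_0^\infty\Gamma(L_t)\,dt
=M\sum_JC_J\max_{i\in J}b_i\ \le\ M^2 .
\end{aligned}$$
The Cauchy–Schwarz inequality gives $\sum_ia_i\le\sqrt n\,M$, which is (4).

For the second claim, assign each message to a server of largest capacity among those that store it. The set $K$ assigned to $J$ has $\Gamma(K)\le sC_J$. Apply (1) to each such set and add. ∎

The first claim resembles the $O(\sqrt{n\log n})$ guarantee for universal set cover [13]. Here no logarithm is lost.

**Corollary 1.** If $\mathscr C_0\subseteq\gamma\mathscr R_0$, then $\mathscr S\subseteq\gamma\mathscr R_{\rm AS}$, and hence $\mathscr C\subseteq\gamma\sqrt n\,\mathscr R_{\rm AS}$. One can take $\gamma=1$ whenever the side information graph is undirected and perfect, and in particular for clique problems.

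*Proof:* Let $\mathbf R\in\mathscr R_0$ vanish outside $J$, and let $S_K(\mathbf D)$ be its composite rates. Move the rate of each index $K$ that meets $J$ to the index $K\cap J$ at server $J$. Drop the other indices, and scale all rates by $C_J$. Then (2) holds, since $K\cap J\not\subseteq A_i$ implies $K\not\subseteq A_i$. Inequality (3) for $L$ follows from the original inequality for $L\cap J$. Adding such solutions over $J$ preserves (2) and (3), which proves the first claim.

Every $\mathbf R\in\mathscr C_0$ has weight at most 1 on each independent set of the side information graph [4], [14]. In a perfect graph, such a vector is a convex combination of indicator vectors of cliques, including the empty one [15]. Taking the coefficients as composite rates, with $D_i=\{i\}$, shows that $\mathbf R\in\mathscr R_0$. ∎

## IV. Linear Coding Across Servers

Each problem in this section is specified by a finite set $\Omega$ of active servers and $d$ partitions of $\Omega$. The clique $Q_k$ has one message for each block of the $k$th partition, and this message is stored exactly at the servers in the block. Such a problem is transversal. Our codes let every receiver compute the sum of the messages in each clique, from which it subtracts its side information.

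### A. Grid Problems

**Definition 3.** For $m,d\ge2$, the *grid problem* $G(m,d)$ has servers $\Omega=\mathbb Z_m^d$, each of unit capacity. Its $n=md$ messages are the pairs $(k,a)\in[d]\times\mathbb Z_m$. Message $(k,a)$ belongs to $Q_k$ and is stored at the servers $\omega$ with $\omega_k=a$.

**Lemma 1.** On $G(m,d)$, a zero-error binary linear code achieves $R_i=m^d/(m+d-1)$ for all $i$.

*Proof:* Give message $(k,a)$ a total of $(m-1)^{d-1}$ bits, arranged as an array $x_{k,a}(\eta)$ with $\eta\in(\mathbb Z_m\setminus\{0\})^{[d]\setminus\{k\}}$. Extend the array to $\mathbb Z_m^{[d]\setminus\{k\}}$ by the product of single parity-check codes, so that it sums to zero along every axis-parallel line. Write $\omega_{-k}$ for $\omega$ without its $k$th coordinate. Server $\omega$ can compute the bit
$$y(\omega)=\sum_{k\in[d]}x_{k,\omega_k}(\omega_{-k}).$$
Let $\Lambda$ be the set of servers with at most one zero coordinate, so that
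$$|\Lambda|=(m-1)^{d-1}(m+d-1).$$
Only the servers in $\Lambda$ transmit.

Fix $k$ and an index $\eta$ with no zero coordinate. The line $L=\{\omega:\omega_{-k}=\eta\}$ lies in $\Lambda$. For $l\ne k$, the coordinate $\omega_l=\eta_l$ is constant on $L$, while $\omega_{-l}$ runs over an axis-parallel line of the array $x_{l,\eta_l}$. These terms cancel, and
$$\sum_{\omega\in L}y(\omega)=\sum_{a\in\mathbb Z_m}x_{k,a}(\eta).$$
Thus all receivers decode.

Every translation of $\mathbb Z_m^d$ is a symmetry of the problem. Use each of the $m^d$ translates of the code once, on fresh message bits. Then each server sends $|\Lambda|$ bits, and each message has $m^d(m-1)^{d-1}$ bits. ∎

The set $\Lambda$ has the shape of the antenna switching pattern in [12], with servers in place of time slots. Sun and Jafar [16] used such patterns for private information retrieval.

### B. Few Servers and Few Copies

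Further examples come from transposing codes in which each information symbol has many disjoint recovery sets. A related duality between centralized index codes and locally repairable codes appears in [17], [18].

**Lemma 2.** Consider a clique problem and a finite field $\mathbb F$. Suppose that each active server $J$ has a matrix $G_J\in\mathbb F^{c_J\times d}$ with the following property. For every $k$ and $i\in Q_k$, the coordinate $z_k$ of $z\in\mathbb F^d$ is a linear function of $(G_Jz:J\ni i)$. Then there is a zero-error linear code with one symbol per message in which server $J$ sends $c_J$ symbols.

*Proof:* For $i\in Q_k$, choose row vectors $\lambda_{i,J}$ such that $\sum_{J\ni i}\lambda_{i,J}G_J$ is the $k$th unit row vector. Server $J$ sends $y_J=\sum_{i\in J}x_i\lambda_{i,J}$. The $k$th coordinate of $\sum_Jy_JG_J$ is then $\sum_{i\in Q_k}x_i$. ∎

The first application uses the standard decoding of Reed–Muller codes along lines [19].

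**Example 2.** Let $\ell\ge2$, $q=2^\ell$, and $\Omega=\mathbb F_q^\ell$, so that there are $s=2^{\ell^2}$ servers. Give each unit capacity. The homogeneous polynomials of degree $q-1$ in $\ell$ variables form a space of dimension
$$d=\binom{q+\ell-2}{\ell-1}\ge\frac{q^{\ell-1}}{(\ell-1)!}.$$
Distinct polynomials in this space are distinct functions. So there are nonzero points $g_1,\dots,g_d$ for which $P\mapsto z=(P(g_1),\dots,P(g_d))$ is a bijection.

Let the $k$th partition consist of the lines in direction $g_k$, and let $G_\omega z=P(\omega)$. The polynomial $t\mapsto P(\omega+tg_k)$ has degree at most $q-1$, and its coefficient of $t^{q-1}$ is $P(g_k)$. Hence
$$\sum_{t\in\mathbb F_q}P(\omega+tg_k)=z_k.$$
By Lemma 2, all $n=ds/q\le s^2$ messages can have rate 1. This gives
$$\frac{\sum_iR_i}{C_\Sigma}=\frac dq\ge s\,2^{-2\ell-\ell\log\ell}=s^{1-o(1)}.$$

The second application uses the polynomial two-server retrieval scheme of Beimel, Ishai, and Kushilevitz [20].

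**Example 3.** Let $\Omega=\mathbb F_2^{8\ell}$, and give each server capacity $c=\sum_{j\le\ell}\binom{8\ell}{j}$. Index the cliques by the $d=\binom{8\ell}{2\ell+1}$ subsets $F\subseteq[8\ell]$ of size $2\ell+1$. Partition $F$ consists of the pairs $\{u,u+\mathbf 1_F\}$. There are $n=2^{8\ell-1}d$ messages, and each is stored twice.

Write $u^T=\prod_{j\in T}u_j$, and define
$$P(u)=\sum_Fz_Fu^F,\qquad P_T(u)=\sum_{F\supseteq T}z_Fu^{F\setminus T}.$$
Let $G_uz=(P_T(u):|T|\le\ell)$. Each term in the expansion of $P(u+v)$ has degree at most $\ell$ in exactly one of $u$ and $v$. So for $v=u+\mathbf 1_F$,
$$z_F=P(u+v)=\sum_{|T|\le\ell}\big(v^TP_T(u)+u^TP_T(v)\big).$$
Lemma 2 gives $\sum_iR_i/C_\Sigma=d/(2c)$. As $\ell\to\infty$, this is $n^{\alpha+o(1)}$, where
$$\alpha=\frac{H_2(1/4)-H_2(1/8)}{1+H_2(1/4)}=0.147\ldots>\frac17$$
and $H_2$ is the binary entropy function.

## V. Outer Bounds

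### A. A Bound for All Codes

The first bound uses conditional independence of the server outputs, in the manner of the fd-separation arguments of [5], [7].

**Theorem 2.** In a transversal clique problem, let $\mathbf R\in\mathscr C$ and $k\in[d]$, and choose $i_l\in Q_l$ for each $l\ne k$. Then
$$\sum_{i\in Q_k}R_i+\sum_{l\ne k}R_{i_l}\le C_\Sigma .\tag{5}$$

*Proof:* For a code with error probability $\epsilon$, let $h(K)=H(Y|X_{\overline K})$. If $K\subseteq B_i$, then $A_i\subseteq\overline{K\cup\{i\}}$, and Fano's inequality gives
$$h(K\cup\{i\})-h(K)=I\big(X_i;Y\,|\,X_{\overline{K\cup\{i\}}}\big)\ge(1-\epsilon)t_i-H_2(\epsilon).\tag{6}$$
Given $X_{\overline{Q_k}}$, each server output depends on at most one message of $Q_k$. The groups of outputs belonging to different messages are conditionally independent, so
$$h(Q_k)=\sum_{i\in Q_k}h(\{i\}).$$
Bound each term by (6) with $K=\emptyset$. Then add the messages $i_l$ to $Q_k$ one at a time, using (6) at each step. Since $h\le rC_\Sigma$, dividing by $r$ and letting $\epsilon\to0$ gives (5). ∎

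### B. A Bound for Layered Binning

Fix a layered binning scheme that achieves $\mathbf R$. A *$K$-cut* is a set of nodes that meets every path from a part of a message in $K$ to an output. Let $f(K)$ be the least total rate of a $K$-cut. The next lemma is a version of the distinguishability argument for random relay maps in [21].

**Lemma 3.** For every $i$,
$$R_i\le f(B_i\cup\{i\})-f(B_i).\tag{7}$$

*Proof:* We show that, as $r\to\infty$,
$$H(Y|X_{\overline K},\Phi)=rf(K)+O(1).\tag{8}$$
The values on a $K$-cut, together with $X_{\overline K}$ and $\Phi$, determine all outputs. This gives the upper bound.

For the lower bound, resample $X_K$ independently, keep $X_{\overline K}$ and $\Phi$, and let $Y'$ be the new outputs. By Jensen's inequality, the entropy in (8) is at least $-\log\mathsf P\{Y=Y'\}$.

Fix a node set $\Delta$ that contains no output. Let $T$ consist of the nodes outside $\Delta$ that are parts of messages in $K$ or have an in-neighbor in $\Delta$. On any path from a part of a message in $K$ to an output, the first node outside $\Delta$ lies in $T$. So $T$ is a $K$-cut.

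Reveal the two values of each node in topological order. Given any history in which the nodes that differ are exactly the revealed nodes of $\Delta$, a node $v\in T$ takes equal values with probability $2^{-\lfloor rS_v\rfloor}$. Thus $\Delta$ is the set of differing nodes with probability at most $2^{|V|-rf(K)}$. Summing over $\Delta$ gives
$$\mathsf P\{Y=Y'\}\le2^{2|V|-rf(K)},$$
which proves (8).

By (8), $I(X_i;Y|X_{A_i},\Phi)=r\big(f(B_i\cup\{i\})-f(B_i)\big)+O(1)$. Fano's inequality now gives (7). ∎

Inequality (7) has the same form as the polymatroidal outer bound of [3], [5]. The additional information is that $f$ is a minimum cut function. We use it by comparing minimum cuts for the different cliques.

From now on, consider a clique problem. We may assume $d\ge2$ by adding an empty clique, over which a maximum is read as zero. Delete all nodes with no path to an output. This leaves $f$ unchanged, and (7) is the only property of $\mathbf R$ that we will use.

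Form a network with a sink $\tau$ and two vertices $v^-,v^+$ for each node $v$. Its arcs are:

- $(v^-,v^+)$, of capacity $S_v$, for each node $v$;
- $(v^+,w^-)$, of infinite capacity, for each arc $(v,w)$ of the scheme;
- $(v^+,\tau)$, of capacity $S_v$, for each output $v$.

An arc *starts at node $v$* if its tail is $v^-$ or $v^+$. A vertex set $Z$ *covers* $K$ if $\tau\notin Z$ and $Z$ contains $v^-$ for every part $v$ of a message in $K$. Let $\delta(Z)$ be the total capacity of the arcs leaving $Z$. By the usual correspondence between node cuts and arc cuts, $f(K)$ is the least $\delta(Z)$ over the sets $Z$ that cover $K$.

For each $k$, choose $Z_k$ covering $\overline{Q_k}$ with $\delta(Z_k)=f(\overline{Q_k})$. Give each vertex $u$ the label
$$W(u)=\{k\in[d]:u\notin Z_k\}.$$
Then $W(\tau)=[d]$, and $W(v^-)\subseteq\{k\}$ for every part $v$ of a message in $Q_k$. An arc $(u,u')$ leaves exactly $|W(u')\setminus W(u)|$ of the sets $Z_k$. Call this number its *multiplicity*. Arcs of infinite capacity have multiplicity zero.

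**Definition 4.** An arc $(u,u')$ is an *exit of type $k$* if $W(u)=\{k\}\subsetneq W(u')$.

The next lemma shows that every message needs exit capacity. The one after it shows that exit capacity is scarce.

**Lemma 4.** For $i\in Q_k$, the exits of type $k$ that start at nodes $v$ with $i\in K_v$ have total capacity at least $R_i$.

*Proof:* Let $Z$ be the set of vertices $v^\pm$ that have label $\{k\}$ and satisfy $i\in K_v$. If $v$ is a part of message $i$, then $v^-$ has label $\emptyset$ or $\{k\}$, so it lies in $Z_k\cup Z$. Since $B_i=\overline{Q_k}$, the set $Z_k\cup Z$ covers $B_i\cup\{i\}$. By (7),
$$R_i\le\delta(Z_k\cup Z)-\delta(Z_k).$$
Consider an arc that leaves $Z_k\cup Z$ but does not leave $Z_k$. Its tail is in $Z$, so its head is either $\tau$ or a vertex $w^\pm$ with $i\in K_w$. The head is outside $Z_k\cup Z$, so its label contains $k$ and differs from $\{k\}$. The arc is therefore one of the stated exits. ∎

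For $U\subseteq V$, let $E(U)$ be the total capacity of the exits that start at nodes of $U$. Let $S_{\rm out}(U)$ be the total rate of the outputs in $U$.

**Lemma 5.** If $U$ contains all out-neighbors of its nodes, then $E(U)\le2S_{\rm out}(U)$. Moreover,
$$E(V)+\sum_{k\in[d]}\max_{i\in Q_k}R_i\le2C_\Sigma.\tag{9}$$

*Proof:* For $I\subseteq[d]$, let $\sigma(I)$ be $I$ without its two smallest elements, with $\sigma(I)=\emptyset$ if $|I|\le2$. The map $\sigma$ preserves inclusion, and $|\sigma(I)|=\max\{|I|-2,0\}$. Hence
$$|\sigma(I')\setminus\sigma(I)|\le|\sigma(I')|-|\sigma(I\cap I')|\le|I'\setminus I|.\tag{10}$$

Apply $\sigma$ to the labels of $v^-$ and $v^+$ for all $v\in U$, and keep the other labels. Let $Z_k'$ be the set of vertices whose new label omits $k$. Then $Z_k'\supseteq Z_k$ and $\tau\notin Z_k'$. The multiplicity of an arc $(u,u')$ changes as follows.

1. The arc does not start in $U$. The label of $u$ is unchanged and that of $u'$ can only shrink, so the multiplicity does not increase.
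2. The arc starts in $U$ and $u'\ne\tau$. Then $\sigma$ is applied at both ends, and by (10) the multiplicity does not increase. For an exit, it falls from $|W(u')|-1$ to $|W(u')|-2$.
3. The arc starts in $U$ and $u'=\tau$. The multiplicity increases by $\min\{2,|W(u)|\}$, which is at most 2 and equals 1 for an exit.

The arcs in the third case have total capacity $S_{\rm out}(U)$. Weighting the changes by capacity gives
$$\sum_{k\in[d]}\big(\delta(Z_k')-\delta(Z_k)\big)\le2S_{\rm out}(U)-E(U).\tag{11}$$
Each $Z_k'$ covers $\overline{Q_k}$, so each term on the left is nonnegative. This proves the first claim.

Now take $U=V$. For every part $v$, the old label of $v^-$ has at most one element, so its new label is empty. Thus each $Z_k'$ covers $[n]$. By (7), for every $i\in Q_k$,
$$\delta(Z_k')\ge f(B_i\cup\{i\})\ge\delta(Z_k)+R_i.$$
Substituting in (11) and using $S_{\rm out}(V)\le C_\Sigma$ gives (9). ∎

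**Theorem 3.** For every clique problem and all link capacities,
$$\mathscr S\subseteq\mathscr R_{\rm AS}\subseteq\mathscr R_{\rm LB}\subseteq2\mathscr S.$$
If the problem is transversal and each clique has at most $m$ messages, then every $\mathbf R\in\mathscr R_{\rm LB}$ satisfies
$$\sum_iR_i\le\frac{2m}{m+1}\,C_\Sigma.\tag{12}$$

*Proof:* The first two inclusions were shown in Section III. The remaining claims are preserved under closed convex hulls, so it suffices to treat the scheme fixed above.

Fix $\mathbf p\ge0$. The indicator vector of each clique lies in $\mathscr C_0$, so $\sum_{i\in K\cap Q_k}p_i\le\nu(K)$ for all $K$ and $k$. Multiply the bound of Lemma 4 by $p_i$ and sum over $i$. Each exit has only one type, so an exit that starts at $v$ receives total weight at most $\nu(K_v)$.

Let $U_t=\{v:\nu(K_v)>t\}$. The sets $K_v$ grow along arcs, so $U_t$ contains all out-neighbors of its nodes. Lemma 5 gives
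$$\begin{aligned}
\sum_ip_iR_i&\le\int_0^\infty E(U_t)\,dt\le2\int_0^\infty S_{\rm out}(U_t)\,dt\\
&=2\sum_{v\text{ output}}S_v\,\nu(K_v)\le2\sum_JC_J\,\nu(J).
\end{aligned}$$
By (4), $\mathbf R\in2\mathscr S$.

Every node has a path to an output, so each $K_v$ lies in an active server. In a transversal problem, each exit is therefore counted in Lemma 4 for at most one message, and $\sum_iR_i\le E(V)$. Also,
$$\sum_k\max_{i\in Q_k}R_i\ge\frac1m\sum_iR_i.$$
Inserting both inequalities in (9) gives (12). ∎

## VI. Comparison of the Bounds

On the grid problems, both outer bounds are attained.

**Theorem 4.** For all $m,d\ge2$, the sum-capacity of $G(m,d)$ is
$$\frac{md}{m+d-1}\,C_\Sigma .$$
The largest sum-rates in $\mathscr R_{\rm AS}$ and in $\mathscr R_{\rm LB}$ both equal $\frac{2m}{m+1}C_\Sigma$.

*Proof:* Average (5) over uniform choices of $k$ and of the messages $i_l$. Each $R_i$ receives the coefficient
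$$\frac1d+\frac{d-1}{dm}=\frac{m+d-1}{md}.$$
The resulting bound is met by Lemma 1, since $C_\Sigma=m^d$.

In view of (12), it remains to reach the second sum-rate with the all-server scheme. Set $R_i=C_\Sigma/(m+1)$ on $Q_1\cup Q_2$ and $R_i=0$ elsewhere. Use one decoding choice, with $D_i=\{i\}\cup Q_2$ for $i\in Q_1$, $D_i=\{i\}\cup Q_1$ for $i\in Q_2$, and $D_i=\{i\}$ otherwise. Each active server $J$ uses the single composite index $J\cap(Q_1\cup Q_2)$ at rate 1, so (2) holds.

Inequality (3) needs checking only for $i\in Q_1\cup Q_2$. Suppose that $L$ contains $j$ messages of the other clique. After division by $C_\Sigma$, the cases $i\notin L$ and $i\in L$ read
$$\frac j{m+1}\le\frac jm\qquad\text{and}\qquad1-\frac{m-j}{m+1}\le1-\frac{(m-1)(m-j)}{m^2}.$$
Both hold, the second because $m^2-1\le m^2$. ∎

Table I lists some values. Composite coding is sum-rate optimal for $d=2$, and its normalized sum-rate does not grow when further cliques are added.

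**Table I.** Sum-rates of $G(m,d)$, divided by $C_\Sigma$.

| $(m,d)$ | $n$ | Composite coding | Sum-capacity | Ratio |
|---|---|---|---|---|
| (2, 2) | 4 | 4/3 | 4/3 | 1 |
| (2, 3) | 6 | 4/3 | 3/2 | 1.125 |
| (3, 3) | 9 | 3/2 | 9/5 | 1.2 |
| (10, 10) | 100 | 20/11 | 100/19 | ≈ 2.89 |
| (100, 100) | 10000 | 200/101 | 10000/199 | ≈ 25.4 |

We can now state the main result.

**Theorem 5.** Let $n\ge4$. On every clique problem with $n$ messages, $\mathscr R_{\rm AS}$ has gap at most $\sqrt n$. On some transversal clique problem with $n$ messages, a zero-error binary linear code has sum-rate more than $\sqrt n/4$ times that of every tuple in $\mathscr R_{\rm LB}$.

*Proof:* The first claim is Corollary 1. For the second, take $G(m,m)$ with $m=\lfloor\sqrt n\rfloor$. Add the remaining $n-m^2$ messages as cliques of size one, and store them at one of the existing servers. The problem remains transversal. The code of Lemma 1 still applies, with rate zero for the new messages. By (12), the ratio of the sum-rates is at least
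$$\frac{m^2}{2m-1}\cdot\frac{m+1}{2m}>\frac{m+1}4>\frac{\sqrt n}4.\qquad\blacksquare$$

**Theorem 6.** The following hold for clique problems.

1. For infinitely many $s$, there is a problem with $s$ active servers and at most $s^2$ messages on which $\mathscr R_{\rm LB}$ has gap $s^{1-o(1)}$. With $s$ active servers, the gap of $\mathscr R_{\rm AS}$ never exceeds $s$.
2. For infinitely many $n$, there is a problem with each message on exactly two active servers on which $\mathscr R_{\rm LB}$ has gap at least $n^{1/7}$. If each message is on only one active server, then $\mathscr R_{\rm AS}=\mathscr C$.

*Proof:* By (12), layered binning has sum-rate below $2C_\Sigma$ in Examples 2 and 3, which gives both lower bounds. The upper bound $s$ follows from Theorem 1 and Corollary 1. If the active servers are disjoint, then $\Gamma(J)=C_J$ for each of them, and (1) gives $\mathscr C\subseteq\mathscr S\subseteq\mathscr R_{\rm AS}$. ∎

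These gaps cannot occur under the equal link capacities used for the four-message computations in [5], [7]. If $C_J=1$ for all $J\in N$, then $\sum_J\mathbf R|_J=2^{n-1}\mathbf R$. Hence $\mathscr C\subseteq C_\Sigma\mathscr C_0\subseteq2\mathscr S$ for any side information.

It was asked in [5] when the fractional scheme improves on the all-server scheme. By Theorem 3, on clique problems the improvement is at most a factor of 2, as is that of any other layered binning scheme. Linear coding across servers can gain a factor of order $\sqrt n$ on these problems, and no code can gain more. The best constant in Theorem 5, and the best exponent when each message is stored twice, remain open.
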